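# Label differential privacy with one peer: whom you ask matters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the peer-to-peer mechanism of Esfandiari, Mirrokni, Syed and Vassilvitskii, each user obtains one bit from a random member of her cluster. Its privacy amplification requires that the learner neither sees who contacted whom nor collaborates with a user. We ask what the peer's bit is worth without these two assumptions.

With random peers, the optimal excess risk improves on randomized response by a factor of exactly $\Theta(\log(1/\epsilon))$. One bit per link attains this, and longer messages and more rounds cannot improve it. More generally, we determine the Fisher information available from *every* assignment of one peer per user, at every message length, up to a factor $\log(1/\epsilon)$. With one-bit links, privacy multiplies the sample size by $\Theta(1/(\epsilon\log(1/\epsilon))^2)$ for a random peer, by $\Theta(1/\epsilon)$ for the best choice of one peer, and by $\Theta(1)$ for two peers. Our lower bounds hold for fully interactive protocols.

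## 1 Introduction

Label differential privacy protects the labels of a training set and treats its features as public. Users who do not trust a curator can randomize their own labels, but then $n$ examples are worth only about $\epsilon^2n$ clean ones.

Esfandiari et al. (2021) proposed a light-weight alternative. The users are clustered by their features, and each reports the slightly noisy label of a random peer in her cluster. For binary labels they state an excess risk of $\tilde O(\sqrt{d/(\epsilon n)}+\phi)$ when clusters have size at least $1/(\phi\epsilon^2)$. Here $d$ is the dimension of the hypothesis class and $\phi$ is the heterogeneity of the clusters.

This gain depends on two things staying hidden from the learner. The first is the routing: if the learner knows who selected whom, each report is just a lightly randomized label of a known user. The second is the peer's view, whose privacy, as those authors note, is not amplified. Both assumptions can fail when the learner operates the messaging service and can enroll an account of its own.

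We therefore make the routing public and give the learner one accomplice. What remains of the model is a short private exchange between each user and one peer. We ask how much this exchange helps, and how the answer depends on the choice of peer. We express the answer as an *efficiency* $\rho$, meaning that the leading term of the optimal excess risk is $\sqrt{d/(\rho n)}$.

| Peers per user | Bits per link | Achievable efficiency | Limit for any protocol |
|---|---|---|---|
| None (known) | 0 | $\epsilon^2$ | $\epsilon^2$ |
| One, uniformly random | any $b\ge1$ | $\epsilon^2\log^2(2/\epsilon)$ | $\epsilon^2\log^2(2/\epsilon)$ |
| One, best acyclic choice | $b$ | $\min\{1,\epsilon2^b\}$ | $\min\{1,\epsilon2^b\}$ |
| One, best choice | $b$ | $\min\{1,\epsilon2^b\}$ | $\min\{1,\epsilon2^b\sqrt b\}$ |
| A fraction $\gamma$ of users have two | 1 | $\epsilon+\gamma$ | $\epsilon+\gamma$ |

*Table 1: Efficiency up to universal constants, with public routing and one accomplice.*

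**Our contributions:**

- In Section 4 we give a one-bit mechanism for random peers with efficiency $\epsilon^2\log^2(2/\epsilon)$. It reuses the same noise at every scale of the random routing graph.
- In Section 5 we give mechanisms for chosen peers, assembled from standard tools.
- In Section 6 we prove the lower bounds in Table 1. They follow from a formula for the information carried by an arbitrary one-peer routing, and from a bound for general graphs in terms of their cycle rank.

## 2 Related work

Label differential privacy is due to Chaudhuri and Hsu (2011). Tight rates in its local and central models have been studied by Zhao et al. (2025) and Chua et al. (2026). The factor $\epsilon^2$ in the local model goes back to Duchi et al. (2013). Barnes et al. (2020) prove it for Fisher information in blackboard protocols, which is our model with no links.

Our adversary is the curious, eavesdropping user of Allouah et al. (2024). They and Sabater et al. (2022) give upper bounds using Gaussian noise that cancels along the edges of a graph. Salehi et al. (2024) gain a constant factor from a few random bits shared within pairs. Cyffers and Bellet (2022) study users who see only their own messages. Ghazi et al. (2024) prove graph-dependent lower bounds, by reduction to the local model, against an adversary who controls all non-neighbors of the victim. That reduction is not available with a single accomplice. We know of no earlier tight bound for random routing, or for short messages, against this adversary.

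A path with one accomplice resembles a pan-private stream with one intrusion (Dwork et al., 2010; Amin et al., 2020). The role of connectivity in exact private computation is studied by Bläser et al. (2006). We credit individual techniques where we use them.

## 3 Preliminaries

**Learning.** User $v\in[n]$ holds $(x_v,y_v)$, drawn independently from a distribution on $\mathcal X\times\{\pm1\}$. We assume $n\ge2$. The space $\mathcal X$ is divided into $m$ public clusters, $c_x$ is the cluster of $x$, and $s=n/m$. Let $\mu_c$ be the mean label in cluster $c$. For binary labels, the cluster heterogeneity of Esfandiari et al. is
$$\phi=E\big|E[Y\mid X]-\mu_{c_X}\big|.$$
The class $\mathcal H$ has VC dimension $d\ge1$, and $R$ is the zero-one risk.

Throughout, $0<\epsilon\le1$, $0\le\delta\le\epsilon^2$ and $b\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write
$$L=\log(2/\epsilon),\qquad \tau=\epsilon/8,\qquad \rho_b=\min\{1,\epsilon2^b\}.$$

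**Routing.** In a *one-peer routing*, each user $v$ selects a user $\pi(v)$. This creates a link between them unless $\pi(v)=v$. A user may be selected many times. In *random routing*, the $\pi(v)$ are independent and uniform in the cluster of $v$. We also consider general multigraphs $G$ of links. The graph may depend on features and public coins, but not on labels.

**Protocols.** A protocol has finitely many steps. In each step one user either posts a symbol from a finite alphabet on a public board $\Pi$, or sends a bit over one of her links. The step number and the board determine who acts and where. At most $b$ bits cross each link in total, and posting is unlimited. The direction of a bit is immaterial, since the receiver can instead send a one-time pad. The learner sees the features, $G$ and $\Pi$.

**Definition 1 (Peer privacy).** The *view* of user $u$ consists of the board, her label, her coins and the bits on her links. A protocol is *$(\epsilon,\delta)$-peer private* if, for all features, every realized graph and all $u\ne v$, the view of $u$ is $(\epsilon,\delta)$-differentially private with respect to $y_v$.

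Users follow the protocol, and we make no computational assumptions. All our mechanisms have $\delta=0$. They run separately in each cluster and produce an estimate $\hat\mu_c$. The learner then performs weighted empirical risk minimization:
$$\hat h\in\arg\max_{h\in\mathcal H}\sum_v\hat\mu_{c_{x_v}}h(x_v).\tag{1}$$

## 4 Random-peer mechanism

Let $T_v$ be the set of users, including $v$, from whom repeated application of $\pi$ leads to $v$. The *children* of $v$ are the users who selected her. Put $k=\lfloor\epsilon^{-1/2}\rfloor$. Call $v$ *active* if $\pi(v)\notin T_v$ and $|T_v|\le k$. The active users form disjoint rooted trees.

The mechanism passes a noisy sum up each tree. The magnitude of the sum is made public, and only its sign travels privately.

> **Algorithm 1: Random-peer mechanism**
>
> Each active user $v$ acts after her children.
>
> 1. Draw a uniform sign $\xi_v$ and compute $X_v=\xi_v+\sum_{u:\pi(u)=v}a_uz_u$.
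> 2. Post $a_v=|X_v|/(1-\tau)$.
> 3. With probability $\tau$ set $z_v=y_v$ (a *reset*). Otherwise set $z_v=\operatorname{sign}X_v$, tossing a fair coin if $X_v=0$.
> 4. If $\pi(v)$ is active, send her $z_v$. Otherwise $v$ is a *root*, and she posts $\tilde z_v$, a copy of $z_v$ flipped with probability $1/4$.
>
> The learner computes $W=2\sum_{\text{roots}}a_v\tilde z_v$ and $\Theta=\tau\sum_{\text{active}}a_v$. The estimate is $W/\Theta$ clipped to $[-2,2]$, or $0$ if $\Theta=0$.

**Theorem 1 (Random-peer privacy).** Algorithm 1 is $(\epsilon,0)$-peer private.

**Theorem 2 (Random-peer utility).** Under random routing, Algorithm 1 gives
$$E[R(\hat h)]-\inf_{h\in\mathcal H}R(h)\lesssim\frac1{\epsilon L}\sqrt{\frac dn}+\phi+\frac1{s\epsilon^2}.$$

### 4.1 Discussion

A user with $|T_v|=j$ inherits noise of size $\sqrt j$, so she can safely give her label weight $\epsilon\sqrt j$. Under random routing, a fraction of order $j^{-3/2}$ of the users have $|T_v|=j$. In a cluster of $N$ users the total weight is therefore about $\epsilon N\sum_{j\le k}1/j\asymp\epsilon NL$, while the total noise remains $\sqrt N$. Randomized response has the same noise and total weight $\epsilon N$.

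Posting the magnitudes is what makes one bit sufficient, because it lets two sums merge without rounding. Revealing relative signs while hiding the common sign is reminiscent of advantage distillation (Maurer, 1993).

When $s\ge1/(\phi\epsilon^2)$, as Esfandiari et al. assume, the last term of Theorem 2 is absorbed by $\phi$.

## 5 Chosen-peer mechanisms

If we may choose the routing, we arrange the users in lines. Let $q$ be the largest power of two that is at most $\min\{2^b,2/\epsilon\}$, so that $\epsilon q\asymp\rho_b$. Let $\omega=e^{2\pi i/q}$, and let $\Omega$ be the group of $q$-th roots of unity. The masking below is that of Chaum (1988).

> **Algorithm 2: Line mechanism, on a segment of users $0,1,\dots,g+1$**
>
> 1. Each user $j\le g$ sends a uniform key $k_j\in\Omega$ to user $j+1$. Put $k_{-1}=k_{g+1}=1$.
> 2. The two end users draw $\xi_j\in\Omega$ with $\Pr[\xi_j=z]=(1+\frac12\operatorname{Re}z)/q$.
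> 3. If $q=2$, each interior user sets $\xi_j=y_j$ with probability $\tau$. If $q\ge4$, she sets $\xi_j=\omega^{y_j}$ with probability $\tau/\sin(2\pi/q)$. In all other cases $\xi_j=1$.
> 4. User $j$ posts $\xi_jk_j/k_{j-1}$. The learner multiplies the posts to obtain $Z=\prod_j\xi_j$.

**Theorem 3 (Line privacy).** Running Algorithm 2 on disjoint segments is $(\epsilon,0)$-peer private.

**Theorem 4 (Line utility).** With the segment lengths and estimator of Appendix B.2, the expected excess risk is $\lesssim\sqrt{d/(\rho_bn)}+\phi+1/(s\epsilon)$.

**Theorem 5 (A second peer).** Suppose that $b=1$ and that a fraction $\gamma$ of the users may select two peers. Then some $(\epsilon,0)$-peer private mechanism has expected excess risk
$$\lesssim\sqrt{\frac d{(\epsilon+\gamma)n}}+\phi+\frac1{s\epsilon^2}.$$

### 5.1 Comparison to hidden routing

For $b=1$, Theorem 4 recovers the classification rate $\sqrt{d/(\epsilon n)}+\phi$ of Esfandiari et al. It does so with public routing, an accomplice, pure privacy and clusters of size $1/(\phi\epsilon)$. The next section shows that this rate cannot be recovered while keeping their random choice of peers.

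## 6 Lower bound

Suppose the labels are independent with a common mean $\mu$, where $|\mu|\le\frac12$. Let $F(G)$ be the supremum of the Fisher information of the board about $\mu$, over all $(\epsilon,\delta)$-peer private protocols on $G$ with $b$-bit links.

**Definition 2 (Depth).** In a one-peer routing, the *depth* $\ell_v$ is the length of the longest sequence of distinct users that ends at $v$ and in which each user selects the next. Let
$$\Lambda(G)=\sum_v\min\{1,\ \epsilon2^b,\ \epsilon^2\ell_v\}.$$

**Theorem 6 (Information in a routing).**

(a) Every one-peer routing satisfies $\Lambda(G)\lesssim F(G)\lesssim L\,\Lambda(G)$.

(b) Every multigraph with cycle rank $\kappa$ satisfies $F(G)\lesssim\epsilon2^bn+\kappa b4^b$.

Both ends of (a) occur. A line attains the left end, by (b). Random routing in a large cluster attains the right end: there $E\Lambda\lesssim n\epsilon^2L$, while Algorithm 1 obtains information of order $n\epsilon^2L^2$ at $\mu=0$.

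**Theorem 7 (Hardness of learning).** For all $m\ge d$ there are a space with $m$ clusters and a class of VC dimension $d$ with the following property. Every $(\epsilon,\delta)$-peer private mechanism, with any learner, has expected excess risk $\gtrsim\min\{1,\sqrt{d/(\rho n)}\}$ on some distribution with $\phi=0$. Here:

(a) $\rho=\epsilon^2L^2$ for random routing, whatever the value of $b$;

(b) $\rho=\rho_b$ for acyclic graphs, and $\rho=\min\{1,\epsilon2^b\sqrt b\}$ for arbitrary one-peer routings;

(c) $\rho=\epsilon+\gamma$ if $b=1$, at most $\gamma n$ users select two peers, and the rest select one.

The proofs track how much is known about a set of users from the board and the links that leave the set. In a tree, privacy allows one more user to raise the square root of this information by only $O(\epsilon)$. This gives the dependence on depth. A flow decomposition on the possible messages gives the dependence on $b$.

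Cycles are harder, because an arc has two boundary links and the accomplice need not see both. We show that the second link contributes a mutual information that sums to only $O(b)$ around the cycle.

## 7 Conclusion

Once routing is public and one user may collaborate with the learner, the value of a peer depends on the shape of the routing graph. A random peer saves a factor $\log^2(1/\epsilon)$ in sample size, a well-chosen peer saves $1/\epsilon$ with one bit, and two peers save the full $1/\epsilon^2$.

Some gaps remain. Our bounds for the best one-peer routing differ by $\sqrt b$ in efficiency when cycles are allowed. We do not claim that the residual terms in $\phi$ and $s$ are optimal. We have not treated multiclass labels or several accomplices.

## A Analysis of the random-peer mechanism

### A.1 From cluster means to excess risk

Conditional on cluster memberships, the labels in a cluster are independent with a common mean $\mu\in[-1,1]$. Our mechanisms use the features only through these memberships.

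**Lemma 1.** Let $\rho\lesssim1$ and $B\gtrsim\rho^{-1/2}$. Suppose that in every cluster of size $N\ge1$,
$$|E\hat\mu-\mu|\lesssim\frac BN,\qquad E(\hat\mu-\mu)^2\lesssim\frac1{\rho N}+\frac{B^2}{N^2}.$$
Then (1) has expected excess risk $\lesssim\sqrt{d/(\rho n)}+\phi+B/s$.

*Proof.* Let $n_c$ be the size of cluster $c$. Put $e_c=\hat\mu_c-\mu_c$ and $Z_c(h)=\sum_{v\in c}h(x_v)$. Since $R(h)=(1-E[h(X)Y])/2$, the excess risk is at most
$$\phi+\sup_h\Big|\frac1n\sum_c\mu_cZ_c(h)-E[\mu_{c_X}h(X)]\Big|+\frac1n\sup_h\Big|\sum_ce_cZ_c(h)\Big|.$$
The middle term has expectation $O(\sqrt{d/n})$ by the VC bound.

For the last term, condition on the memberships. The summands are then independent, and
$$|E[e_cZ_c(h)]|\le n_c|Ee_c|+\sqrt{n_cEe_c^2}\lesssim B.$$
Centering thus costs $O(mB)$. By symmetrization it remains to bound $E\sup_h|\sum_c\sigma_ce_cZ_c(h)|$ for independent uniform signs $\sigma_c$.

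Fix the data and the estimates, and put $V^2=\sum_cn_c^2e_c^2$. By Cauchy–Schwarz, this process is subgaussian for the metric $V\|h-h'\|_{L^2(Q)}$, where $Q$ gives mass $n_ce_c^2/V^2$ to each example in cluster $c$. The $\alpha$-covering number of $\mathcal H$ in $L^2(Q)$ is $(C/\alpha)^{O(d)}$ (Haussler, 1995). Dudley's bound therefore gives $O(V\sqrt d)$. The supremum is also at most $V\sqrt m$. Since $EV^2\lesssim n/\rho+mB^2$, the total is $O(\sqrt{dn/\rho}+mB)$. ∎

We also use the following consequence of Taylor's theorem. Suppose $\Psi$ is bounded, and has bounded first and second derivatives on a ball of constant radius around $x_0$. Then for any random vector $X$,
$$E(\Psi(X)-\Psi(x_0))^2\lesssim E|X-x_0|^2,\qquad|E\Psi(X)-\Psi(x_0)|\lesssim|EX-x_0|+E|X-x_0|^2.\tag{2}$$

### A.2 Proof of Theorem 1

Fix the labels. The *odds* of a function on $\{\pm1\}$ are the ratio of its larger value to its smaller value. Let $\lambda=(1+\tau)/(1-\tau)$, and note that $\lambda^k\le2$.

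We claim that, given the magnitudes posted in $T_v$, the law of $\operatorname{sign}X_v$ has odds at most $\lambda^{|T_v|-1}$ and the law of $z_v$ has odds at most $\lambda^{|T_v|}$.

We use induction. The children's signs are independent given the posts in their subtrees. Negating all of them together with $\xi_v$ preserves $a_v$ and negates $X_v$. It changes the probability of a configuration by a factor of at most $\lambda^{|T_v|-1}$, which proves the first part. Step 3 turns odds of at most $r\ge1$ into odds of at most $r+\tau(1+r)/(1-\tau)\le\lambda r$, which proves the second.

Now change the label of an active user $v$, and let $u\ne v$ be the accomplice. The labels of inactive users are never used.

**Case 1: $u\notin T_v$.** The view of $u$ is a randomized function of $z_v$ and the magnitudes in $T_v$. The law of these magnitudes does not depend on $y_v$. Given them, each value of $\operatorname{sign}X_v$ has probability at least $1/3$. The likelihood ratio is therefore at most $1+3\tau/(1-\tau)\le e^\epsilon$.

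**Case 2: $u\in T_v$.** Fix a board. For $x$ on the path from $v$ to her root, let $Q_x(z)$ be the probability of this tree's magnitudes outside $T_x$ and of its final posted sign, given $a_x$ and $z_x=z$.

At the root, $Q_x$ has odds $3$. Passing backward through step 3 replaces $Q(z)$ by $(1-\tau)Q(z)+\tau Q(y)$, which does not increase the odds. Passing backward through steps 1 and 2 multiplies them by at most the product of the siblings' odds, by the same negation argument. The sibling subtrees along the path are disjoint, so $Q_v$ has odds at most $3\lambda^k\le6$.

Condition on everything generated in $T_v$ up to and including $\operatorname{sign}X_v$. This does not involve $y_v$, and it includes the private messages and coins of $u$. The remaining posts of the tree have probability $(1-\tau)Q_v(\operatorname{sign}X_v)+\tau Q_v(y_v)$. Changing $y_v$ changes this by a factor of at most $1+5\tau\le e^\epsilon$. ∎

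### A.3 Proof of Theorem 2

We verify Lemma 1 with $\rho=\epsilon^2L^2$ and $B=\epsilon^{-2}$. Since $|\hat\mu-\mu|\le3$, we may assume $N\ge4/\epsilon^2$.

**A fixed routing.** We always have $a_v\le\frac87|T_v|$. With probability at least $1-\tau|T_v|\ge\frac78$, nobody in $T_v$ resets. In that event $a_v$ is the absolute value of a sum of $|T_v|$ independent signs with coefficients in $[1,\frac87]$. Khintchine's inequality and $\tau k^2\le1$ give
$$Ea_v\gtrsim\sqrt{|T_v|},\qquad Ea_v^2\lesssim|T_v|+\tau|T_v|^3\lesssim|T_v|.$$

Since $y_v$ is independent of $a_v$,
$$E[a_vz_v]=\sum_{u:\pi(u)=v}E[a_uz_u]+\tau\mu Ea_v.$$
Summing over active users gives $EW=\mu E\Theta$.

Different trees $T$ are independent. Hence $\operatorname{Var}W\lesssim N$ and $\operatorname{Var}\Theta\lesssim\tau^2\sum_T|T|^3\lesssim N$. Also $E\Theta\gtrsim\epsilon A$, where $A=\sum_{\text{active}}\sqrt{|T_v|}$. Apply (2) to the clipped ratio, with $X=(W,\Theta)/E\Theta$ and $x_0=(\mu,1)$. Both the bias and the mean squared error are $O(N/(\epsilon A)^2)$.

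**The mean of $A$.** Let $j\le k$. By Cayley's formula, the probability that $v$ is active with $|T_v|=j$ is
$$\binom{N-1}{j-1}\frac{j^{j-2}}{N^{j-1}}\Big(1-\frac jN\Big)^{N-j+1}\ge\frac{j^{j-1}}{j!}\Big(1-\frac jN\Big)^N\gtrsim j^{-3/2}.$$
The last step uses $N\ge4k^2$ and Stirling's formula. Thus $EA\gtrsim N\sum_{j\le k}1/j\gtrsim NL$.

**The variance of $A$.** Changing $\pi(u)$ affects only users on the old or new forward orbit of $u$. In either routing these users lie on at most two forward orbits, and each orbit contains at most $k$ active users. So $A$ changes by at most $2k^{3/2}$. The Efron–Stein and Chebyshev inequalities give
$$\Pr[A<EA/2]\lesssim\frac{k^3}{NL^2}\le\frac1{N\epsilon^2L^2}.$$

Averaging over the routing, the bias and mean squared error are $O(1/(N\epsilon^2L^2))$. ∎

## B Analysis of the chosen-peer mechanisms

For an interior user write $\chi(y)=E[\xi_j\mid y_j=y]$. Then
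$$\chi(y)=1-\tau+\tau y\quad(q=2),\qquad\chi(y)=\zeta+i\tau y\quad(q\ge4),$$
where $\zeta=1-\tau\tan(\pi/q)$. In both cases $1-4\tau/q\le|\chi(\mu)|\le1$ for $|\mu|\le1$. An end user has $E\xi_j=c_0\in\{\frac14,\frac12\}$. Therefore
$$EZ=c_0^2\chi(\mu)^g,\qquad\text{and}\quad|\chi(\mu)|^g\ge\tfrac1{16}\ \text{ whenever }g\le q/(2\tau).\tag{3}$$

### B.1 Proof of Theorem 3

It suffices to consider an accomplice $u$ in the victim's segment. Given her keys and all the $\xi_j$, the posts on each side of her are independent and uniform subject to their product. Her view is thus a randomized function of $\prod_{j<u}\xi_j$ and $\prod_{j>u}\xi_j$.

The product containing the victim has the form $\xi U$, where $\xi$ belongs to an end user and is independent of $U$. Its law is $z\mapsto(1+\frac12\operatorname{Re}(z\,\overline{EU}))/q$, which is at least $1/(2q)$. Changing the victim's label moves $EU$ by at most $2\tau$. The likelihood ratio is at most $1+2\tau\le e^\epsilon$. ∎

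### B.2 Proof of Theorem 4

We verify Lemma 1 with $\rho=\rho_b$ and $B=1/\epsilon$. Put $g_j=2^j\lfloor1/(2\tau)\rfloor$. If $N<24g_0$, output $0$.

For $q=2$, use $\lfloor N/(g_0+2)\rfloor\asymp N\epsilon$ segments with $g=g_0$. On $[-2,2]$, the map $\mu\mapsto c_0^2\chi(\mu)^{g_0}$ has derivative $\asymp1$ and bounded second derivative. Clip the average of the $Z$'s to the range of this map, invert, and apply (2).

For $q\ge4$ we estimate $\beta=\arg\chi(\mu)$, which satisfies $|\beta|\le8\tau/7$. We use multiscale phase unwrapping as in Kimmel et al. (2015). Wu et al. (2026) use related modular measurements for non-private mean estimation.

Let $J$ be the largest integer with $2^J\le q$ and $24g_J\le N$, and let $K=\lfloor N/(24g_J)\rfloor$. At level $j=0,\dots,J$ use $K_j=(J-j+1)^2K$ segments with $g=g_j$. This needs at most $24Kg_J\le N$ users. Let $\bar Z_j$ be the average at level $j$. Starting from $\beta_{-1}=0$, let $\beta_j$ be the solution of $g_j\beta_j\equiv\arg\bar Z_j\pmod{2\pi}$ nearest to $\beta_{j-1}$.

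Let $e_j=\arg(\bar Z_j/E\bar Z_j)$, and call level $j$ *bad* if $|e_j|\ge\pi/3$. By (3) and Hoeffding's inequality, this has probability at most $4e^{-cK_j}$. Until the first bad level, induction gives $\beta_j=\beta+e_j/g_j$. We always have $|\beta_j-\beta_{j-1}|\le\pi/g_j$.

So the remainder $r=\beta_J-\beta-e_J/g_J$ vanishes if no level is bad, and $|r|\le4\pi/g_j$ if $j$ is the first bad level. Hence
$$\|r\|_2\lesssim\frac1{g_J}\sum_{i\ge0}2^ie^{-cK(i+1)^2/2}\lesssim\frac1{Kg_J}.$$

By (2), both $|Ee_J|$ and $Ee_J^2$ are $O(1/K)$. We also have $Kg_J\asymp N$ and $g_J\asymp\min\{q/\epsilon,N\}$. Thus $\beta_J/\tau$ estimates $\beta/\tau$ with bias $O(1/(N\epsilon))$ and mean squared error $O(1/(N\epsilon q)+1/(N\epsilon)^2)$. Clip it to $[-2,2]$, apply $t\mapsto(\zeta/\tau)\tan(\tau t)$, and use (2) once more. ∎

### B.3 Proof of Theorem 5

If $\gamma<\epsilon$, use Theorem 4. Otherwise we use the following result of Ben-Or et al. (1988). Three servers with private channels can evaluate a Boolean circuit with $O(1)$ bits of communication per gate, so that each server's view can be simulated exactly from her input and the output.

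In each cluster choose three servers and $K=\lfloor c\gamma N\rfloor$ contributors, for a small constant $c$. Output $0$ if $K=0$. Each contributor splits her label into XOR shares for two servers. Those two servers each supply discrete Laplace noise with parameter $\epsilon$. A circuit of size $O(K)$ outputs the number of positive labels plus both noises, modulo a power of two in $[4K,8K)$.

This requires $O(K)$ privately transmitted bits. Assign two fresh helpers to each such bit. Each helper selects the sender and the receiver as her peers, and gives both the same random bit. The sender posts her bit masked by the XOR of the two helpers' bits. For small $c$ there are at most $\gamma N$ helpers.

No single third party learns a transmitted bit, and no user knows both noises. The mechanism is therefore $(\epsilon,0)$-peer private.

Decode the output to the representative nearest $K/2$. Its error is at most a constant times the magnitude of the total noise. The resulting estimate has bias $O(1/(K\epsilon))$ and mean squared error $O(1/K+1/(K\epsilon)^2)$. Apply Lemma 1 with $\rho=\gamma$ and $B=\epsilon^{-2}$. ∎

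## C Hardness results

### C.1 The information of a set of users

Fix the features, the graph and the protocol. Put $w=2^b$ and $\eta=2\epsilon$. Pad the transcript $r_e$ of each link $e$ to exactly $b$ bits.

Let the labels be independent with arbitrary means $\mu_v\in[-\frac12,\frac12]$, and put $Y_v=(y_v-\mu_v)/2$. Give each user a unit vector $\mathbf e_v\in\mathbb R^d$. For a set $T$ of users, let $\partial T$ be the set of links with exactly one end in $T$, and define
$$S_T=\sum_{v\in T}Y_v\mathbf e_v,\qquad\hat S_T=E[S_T\mid\Pi,r_{\partial T}],\qquad\mathcal I(T)=E|\hat S_T|^2.$$

Suppose that $\mu_v=t_{j(v)}$ and that $\mathbf e_v$ is the $j(v)$-th basis vector. The score of the labels for $t_j$ is the $j$-th coordinate of $2S_{[n]}/(1-t_j^2)$. So the Fisher informations $F_j$ of the board satisfy
$$\textstyle\sum_jF_j\le8\,\mathcal I([n]).\tag{4}$$

**Lemma 2.** For every user $v$ and link $e$, we have $\|E[Y_v\mid\Pi,r_e]\|_2\le\eta$. The same holds without $r_e$.

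*Proof.* The pair $(\Pi,r_e)$ belongs to the view of a user other than $v$. Its laws $P_\pm$ given $y_v=\pm1$ are therefore $(\epsilon,\delta)$-indistinguishable. By Bayes' rule, the squared norm is at most $\frac14\sum(P_+-P_-)^2/(P_++P_-)$. Where $P_+\ge P_-$, use
$$P_+-P_-\le(e^\epsilon-1)P_-+(P_+-e^\epsilon P_-)_+,$$
and argue symmetrically elsewhere. The sum is at most $2(e^\epsilon-1)^2+4\delta\le10\epsilon^2$. ∎

Because the users' coins are independent,
$$\Pr[y,\Pi,r]=\prod_vf_v(y_v,\Pi,r_{\partial\{v\}}).\tag{5}$$
Here $f_v$ is $\Pr[y_v]$ times the probability that $v$ sends what the transcript prescribes when she receives what it prescribes. Hence, given $(\Pi,r_{\partial T})$, the labels and links inside $T$ are independent of those outside $T$. In particular, $\hat S_T$ is unchanged by further conditioning on outside labels and links.

**Lemma 3.** Let $T$ be the disjoint union of sets $D,T_0,T_1,\dots,T_j$.

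(a) $\mathcal I(T)\le|D|+\sum_i\mathcal I(T_i)$.

(b) If $|\partial T|\le1$, then $\sqrt{\mathcal I(T)}\le\eta|D|+\sqrt{\sum_i\mathcal I(T_i)}$.

(c) If $D=\{v\}$ and $\Delta=\frac12\langle\hat S_T-\hat S_{T_0},\mathbf e_v\rangle$, then
$$\mathcal I(T)\le\mathcal I(T_0)+2\sum_{i\ge1}\mathcal I(T_i)+2E[2Y_v\Delta-\Delta^2].$$

*Proof.* For $i\ne i'$, conditional independence gives
$$E\langle\hat S_{T_i},\hat S_{T_{i'}}\rangle=E\langle S_{T_i},\hat S_{T_{i'}}\rangle=E\langle S_{T_i},S_{T_{i'}}\rangle=0.$$
Likewise $E\langle S_D,\hat S_{T_i}\rangle=0$. Put $X=S_D+\sum_i\hat S_{T_i}$. No link of $\partial T$ lies inside a $T_i$, so $\hat S_T=E[X\mid\Pi,r_{\partial T}]$.

Jensen's inequality now gives (a). The triangle inequality and Lemma 2 give (b).

For (c), let $\Xi=\sum_{i\ge1}\langle\hat S_{T_i},\mathbf e_v\rangle$. Then
$$\mathcal I(T)=E|X|^2-E|X-\hat S_T|^2\le\sum_i\mathcal I(T_i)+EY_v^2-E(Y_v+\Xi-2\Delta)^2.$$
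Expand the square. Then use $E[Y_v\Xi]=0$, $(2\Delta-\Xi)^2\ge2\Delta^2-\Xi^2$ and $E\Xi^2\le\sum_{i\ge1}\mathcal I(T_i)$. ∎

### C.2 A flow inequality

The next lemma bounds the last term of Lemma 3(c). Its role is similar to that of the weight lemma for narrow branching programs of Braverman et al. (2010). We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

**Lemma 4.** Let $Y,A,U,V$ be finitely valued, with $|Y|\le1$. Suppose that $U$ and $V$ each take at most $w$ values, and that $A$ is independent of $Y$ given $(U,V)$. Then every $\Delta=g(A,V)-f(A,U)$ satisfies
$$E[2Y\Delta-\Delta^2]\le2w\big(E|E[Y|U]|+E|E[Y|V]|\big)+64w^2\big(I(A;U|V)+I(A;V|U)\big).$$

*Proof.* Form a bipartite graph on the values of $U$ and the values of $V$. For $e=(u,v)$ let $p_e=\Pr[U=u,V=v]$, and keep the edges with $p_e>0$. Send the signed flow $J_e=E[Y\mathbf 1\{U=u,V=v\}]$ from $u$ to $v$. Then $|J_e|\le p_e$, and the total absolute divergence is $\sigma=E|E[Y|U]|+E|E[Y|V]|$.

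Decompose the flow into simple paths and simple cycles, each following its direction:
$$J=J'+\sum_Ct_C\chi_C,\qquad t_C\ge0,\quad\chi_C(e)\in\{0,\pm1\}.$$
The paths making up $J'$ have total weight $\sigma/2$ and length at most $2w$. Thus
$$\sum_e|J'_e|\le w\sigma,\qquad|J'_e|\le p_e,\qquad\sum_{C\ni e}t_C\le p_e.$$

Let $\nu_e$ and $\nu_x$ be the laws of $A$ given an edge $e$ and given a vertex $x$. Put $\nu_C(a)=\min_{e\in C}\nu_e(a)$. For each $a$, the values $\Delta_{a,e}$ are differences of a potential, so their signed sum around a cycle is zero. Hence $E[Y\Delta]=\sum_{a,e}\Gamma_{a,e}\Delta_{a,e}$, where
$$\Gamma_{a,e}=\nu_e(a)J'_e+\sum_Ct_C\chi_C(e)\big(\nu_e(a)-\nu_C(a)\big).$$
Terms with $\nu_e(a)=0$ vanish. Maximizing over each $\Delta_{a,e}$ separately and applying Cauchy–Schwarz gives
$$E[2Y\Delta-\Delta^2]\le\sum_{a,e}\frac{\Gamma_{a,e}^2}{p_e\nu_e(a)}\le2w\sigma+8\sum_Ct_C\sum_{e\in C}\sum_a\Big(\sqrt{\nu_e(a)}-\sqrt{\nu_C(a)}\Big)^2.$$

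Walk around $C$, alternating between edges and vertices. There are at most $4w$ steps, so each square on the right is at most
$$4w\sum_{e'\in C}\sum_{x\in e'}\Big(\sqrt{\nu_{e'}(a)}-\sqrt{\nu_x(a)}\Big)^2.$$
Now use $|C|\le2w$ and $\sum_a(\sqrt{\nu(a)}-\sqrt{\nu'(a)})^2\le\mathrm{KL}(\nu\|\nu')$. The cycle term is at most $64w^2\sum_ep_e\sum_{x\in e}\mathrm{KL}(\nu_e\|\nu_x)$, which is the stated mutual information term. ∎

### C.3 Trees

A *pendant tree* is a set $T$ that induces a tree and has $|\partial T|\le1$. We root it at the end of its boundary link, or arbitrarily if it has none. In this subsection $T_v$ is the subtree at $v$ and $\ell_v$ is its number of levels. For users not on a cycle of $\pi$, this agrees with our earlier notation.

**Lemma 5.** $\mathcal I(T_v)\le\eta^2H_{\ell_v}\sum_{u\in T_v}\ell_u$, where $H_\ell$ is the $\ell$-th harmonic number.

*Proof.* Put $\ell=\ell_v$ and $\Sigma=\sum_{u\in T_v\setminus\{v\}}\ell_u$. Lemma 3(b), induction and Cauchy–Schwarz give
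$$\mathcal I(T_v)\le\eta^2\big(1+\sqrt{H_{\ell-1}\Sigma}\big)^2\le\eta^2(1/\ell+H_{\ell-1})(\ell+\Sigma).\qquad∎$$

**Lemma 6.** Divide a pendant tree $T$ into light and heavy users, so that children of light users are light. Let $\mathcal T$ be the set of maximal light subtrees. Let $n_1$ be the number of heavy users, and $n_0$ the number of those with no heavy child. Then
$$\mathcal I(T)\le2\sum_{T'\in\mathcal T}\mathcal I(T')+8\eta wn_1+2n_0.$$
In particular, $\mathcal I(T)\lesssim\epsilon w|T|$.

*Proof.* At a heavy user with exactly one heavy child, apply Lemma 3(c) with that child's subtree as $T_0$. Then apply Lemma 4 conditionally on $\Pi$, taking $A$ constant, $U$ the link to that child and $V$ the link to the parent (constant if absent). By Lemma 2, the last term of Lemma 3(c) is at most $8\eta w$.

There are at most $2n_0$ other heavy users. Apply Lemma 3(a) at each of them, and sum over the tree.

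For the final claim, call $v$ light if $|T_v|\le1/\eta$. Then $n_0\le\eta|T|$, and Lemma 3(b) gives $\mathcal I(T')\le\eta^2|T'|^2\le\eta|T'|$ for $T'\in\mathcal T$. ∎

### C.4 Cycles

The *core* of a component is what remains after repeatedly deleting leaves.

**Lemma 7.** Let $K$ be a component with cycle rank $\kappa\ge1$. Let its core have $p$ users, and let $\mathcal P$ be the set of pendant trees attached to the core. Then
$$\mathcal I(K)\le2\sum_{T\in\mathcal P}\mathcal I(T)+8\eta wp+O(\kappa bw^2).$$

*Proof.* Call a core user a *hub* if her degree in the core is at least three. If the core is a cycle, make one user a hub. Counting degrees shows that there are at most $2\kappa$ hubs, and that removing them from the core leaves at most $3\kappa$ paths. By Lemma 3(a), it suffices to bound each path together with its pendant trees.

Let the path be $v_1,\dots,v_t$, and let $r_{j-1}$ and $r_j$ be the transcripts of the two core links at $v_j$. Let $B_j$ consist of $v_j$ and her pendant trees. Add the sets $B_j$ one at a time, using Lemma 3(c) with $T_0=B_1\cup\dots\cup B_{j-1}$.

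Given $\Pi$, Lemma 4 applies with $(A,U,V)=(r_0,r_{j-1},r_j)$. Its independence hypothesis is the conditional independence property of $B_j$. By Lemma 2, it remains to show that
$$\sum_jI(r_0;r_{j-1}\mid r_j,\Pi)\le2\log w,\qquad\sum_jI(r_0;r_j\mid r_{j-1},\Pi)\le2\log w.\tag{6}$$
By the chain rule, the second sum minus the first equals $I(r_0;r_t\mid\Pi)-I(r_0;r_0\mid\Pi)\le0$. So we need only bound the first.

Fix the board. Let $N_j(r',r)$ be the sum of $\prod_{v\in B_j}f_v$ over the labels and links inside $B_j$, with boundary transcripts $r',r$. Let $M_j=N_1\cdots N_j$, with $M_0$ the identity matrix, and put $\bar M_j(r)=\sum_aM_j(a,r)$. By (5),
$$\Pr[r_{j-1}=r'\mid\Pi,r_0=a,r_j=r]=\frac{M_{j-1}(a,r')N_j(r',r)}{M_j(a,r)}.$$
Replacing $M$ by $\bar M$ gives a probability kernel that does not depend on $a$. The $j$-th mutual information is at most the expected log-ratio of these two kernels. The log-ratios telescope, so the first sum in (6) is at most
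$$E\log\frac{\bar M_t(r_t)}{M_t(r_0,r_t)}\le\log\sum_{a,a'}\ \sum_{\Pi,r}M_t(a',r)\,M^{\rm out}(a,r).$$
Here we used Jensen's inequality. The matrix $M^{\rm out}$ is the analogous sum over all users outside $B_1\cup\dots\cup B_t$, so that $\Pr[\Pi,r_0=a,r_t=r]=M_t(a,r)M^{\rm out}(a,r)$.

Fix $a$ and $a'$, and run the protocol with the first link cut. Feed $v_1$ the incoming bits prescribed by $a'$, and feed the hub those prescribed by $a$. The inner sum is the probability that both send the outgoing bits prescribed by their strings. It is therefore at most $1$. There are $w^2$ pairs $(a,a')$, which proves (6). ∎

### C.5 Proof of Theorem 6

We prove the upper bounds for $\mathcal I([n])$, with arbitrary $\mu_v$ and $\mathbf e_v$, and then apply (4). By Lemma 3(a), components can be treated separately. Part (b) follows from Lemmas 6 and 7.

**Upper bound in (a).** Write $\Lambda(T)$ for the part of $\Lambda$ contributed by $T$. Let $\ell^*=\lceil\rho_b/\epsilon^2\rceil$. Then $\ell^*\ge1/\epsilon$, $\epsilon^2\ell^*\le2\rho_b$ and $H_{\ell^*}\lesssim L$. Each component $K$ consists of a cycle of $\pi$, of length $p\ge1$, with pendant trees attached.

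In such a tree $T$, call $v$ light if $\ell_v\le\ell^*$. By Lemma 5, the maximal light subtrees have total information $O(L\Lambda(T))$. Each heavy user contributes $\rho_b$ to $\Lambda$, so $\rho_bn_1\le\Lambda(T)$.

Below each heavy user with no heavy child lie users of depths $1,\dots,\ell^*$, who contribute at least $\frac14$ to $\Lambda$. So $n_0\le4\Lambda(T)$. We conclude that $\mathcal I(T)\lesssim L\Lambda(T)$, by Lemma 6 if $\rho_b<1$ and by Lemma 3(a) if $\rho_b=1$.

Adding the cycle at most doubles the trees' total and adds one further term.

- If $p\le\ell^*$, Lemma 3(b) adds $2\eta^2p^2$.
- If $p>\ell^*$ and $\rho_b=1$, Lemma 3(a) adds $p$.
- If $p>\ell^*$ and $\rho_b<1$, then $w^2\le\rho_bp$ and $b\lesssim L$, so Lemma 7 adds $O(L\rho_bp)$.

Every user on the cycle has depth at least $p$, so each of these terms is $O(L\Lambda(K))$.

**Lower bound in (a).** In each component, take a user $u$ of largest depth on the cycle and ignore her selection. This leaves a tree rooted at $u$. Join each non-leaf to a child of greatest height, which partitions the tree into paths.

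A user off the cycle who lies on a path of $p$ users has depth at most $p$. The path through $u$ has $\ell_u$ users, and the cycle has at most $\ell_u$ users, each of depth at most $\ell_u$. Therefore
$$\Lambda(G)\le2\sum_{\text{paths}}p\min\{\rho_b,\epsilon^2p\}.$$

On a path with $p\le2$, randomized response gives information $\gtrsim\epsilon^2$. On a longer path, run Algorithm 2 on $\lfloor p/(g+2)\rfloor$ segments with $g=\min\{p-2,\lfloor q/(2\tau)\rfloor\}$. Since $|Z|=1$, Cauchy–Schwarz and (3) show that each segment has Fisher information at least $|\frac d{d\mu}EZ|^2\gtrsim\epsilon^2g^2$. The path thus provides $\gtrsim p\min\{\rho_b,\epsilon^2p\}$, and information adds over independent paths. ∎

### C.6 Proof of Theorem 7

We first show that $\mathcal I([n])\lesssim\rho n$ in each case, in expectation over the routing. Lemma 3(a) always gives $\mathcal I([n])\le n$.

**Case (a).** In a cluster of size $N$, explore $T_v$ breadth first. Suppose that the children of $j$ users have been revealed, and put $M=N-j$. At most $M-1$ users are undiscovered, and each selects the current user independently with probability $1/M$. Since $-(M-1)\log(1-1/M)\le1$, the number of new children is stochastically dominated by a Poisson variable with mean $1$.

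Thus $\Pr[\ell_v>t]\le\theta_t$, where $\theta_0=1$ and $\theta_{t+1}=1-e^{-\theta_t}$. The inequality $1/(1-e^{-x})\ge1/x+1/2$ gives $\theta_t\le2/(t+2)$. Hence $E\min\{1,\epsilon^2\ell_v\}\lesssim\epsilon^2L$. Appendix C.5 now yields $E\mathcal I([n])\lesssim n\epsilon^2L^2$.

**Case (b).** Lemma 6 covers acyclic graphs. A component $K$ of a one-peer routing has $\kappa\le1$. Lemmas 3(b), 6 and 7 give
$$\mathcal I(K)\lesssim\min\{\epsilon^2|K|^2,\ \epsilon w|K|+bw^2\}\lesssim\epsilon w\sqrt b\,|K|.$$

**Case (c).** A component in which $x$ users select two peers has $\kappa\le1+x$. With $w=2$, the same lemmas give
$$\mathcal I(K)\lesssim\min\{\epsilon^2|K|^2,\ \epsilon|K|+1+x\}\lesssim\epsilon|K|+x.$$

**From information to risk.** We use Assouad's method. Let $X$ be uniform on $[m]$, with each point its own cluster, so that $\phi=0$. Split $[m]$ into $d$ nonempty blocks of mass at most $2/d$. Let $\mathcal H$ contain all classifiers that are constant on blocks. Give block $j$ mean label $t_j$, where $t$ is uniform on $[-\alpha,\alpha]^d$ and $\alpha\le\frac12$. The features and routing are independent of $t$. By (4), $\sum_jEF_j\le8B$ for some $B\asymp\rho n$.

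Fix the features, the routing and the other coordinates of $t$. The total variation distance between the boards under $t_j$ and $-t_j$ is at most $\frac12\int_{-\alpha}^{\alpha}\sqrt{F_j}\,dt_j$. A wrong prediction at a point of block $j$ costs $|t_j|$. The expected cost at that point is therefore at least $\alpha/4-(\alpha^2/2)E\sqrt{F_j}$.

Averaging over points and applying Jensen's inequality, the expected excess risk is at least
$$\frac\alpha4-2\alpha^2\sqrt{\frac Bd}.$$
For $\alpha=\min\{\frac12,\frac1{16}\sqrt{d/B}\}$ this is at least $\alpha/8$. Some fixed $t$ has excess risk at least this average. ∎
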